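# The likelihood ratio test of a Poisson process against determinantal point process models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal point processes (DPPs) are standard models for repulsive spatial point patterns, and the presence of repulsion can be tested by a likelihood ratio. We find the limiting null distribution of this ratio for the planar Gaussian, Cauchy and Whittle–Matérn models. We use the exact likelihood, an estimated intensity and the whole parameter space. For the first two models the ratio converges to an explicit functional of the smallest interpoint distances. For the Whittle–Matérn model it diverges: if $n$ is the expected number of points, the ratio divided by $\log n$ has a Fréchet limit with scale $(3\pi)^{-1}\{2/(7\zeta(3))\}^{1/2}$. The fitted shape parameter then tends to zero as a uniformly distributed power of $n$. We also find the sharp detection boundary for nearly Poisson Whittle–Matérn alternatives of unknown range, and show that the test attains it.

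## 1 Introduction

### 1.1 Background and aim of the paper

Lavancier, Møller and Rubak (2015), henceforth LMR, introduced parametric families of stationary DPPs and fitted them by maximum likelihood. Our section references are to their extended version. In Section 5.6 they fit a Whittle–Matérn model to 244 oak and beech trees, and they reject the Poisson hypothesis by a likelihood ratio test calibrated by simulation. In Section 7 they report that this test needs many points when the shape parameter $\nu$ of a Whittle–Matérn or Cauchy model is small.

What is the null distribution of their statistic? The Poisson process is only a limit of these models, so the usual theory does not apply. Our aims are:

1. to find the limit law for the Gaussian and Cauchy models;
2. to show that the Whittle–Matérn statistic diverges, and to find its limit law after normalization;
3. to determine which nearly Poisson Whittle–Matérn models can be detected.

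### 1.2 Earlier work

Biscio and Lavancier (2017) give asymptotic theory for minimum contrast estimation of a fixed stationary DPP, and Poinas and Lavancier (2023) approximate its likelihood in large windows. Decreusefond and Vasseur (2018) bound the distance from a given DPP to a Poisson process. On a finite state space, Brunel et al. (2017) show that the Fisher information degenerates at reducible kernels. These results do not control the likelihood as the model approaches the Poisson process, and we know of no earlier limit law for the present test.

Both kinds of behaviour found below have precedents in other models. Tests based on the smallest interpoint distances go back to Ripley and Silverman (1978). Hartigan (1985) discovered that the likelihood ratio for a normal mixture diverges. Its extreme value limit was studied by Bickel and Chernoff (1993) and Liu and Shao (2004), and its power by Hall and Stewart (2005).

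From the mixture literature we take the reduction to the maximum of a stationary Gaussian process. From Ibragimov and Has'minskii (1981) we take the view of the likelihood as a random field. The new difficulty is that our likelihood is a large determinant, and it must be controlled simultaneously at all scales.

### 1.3 Outline

Section 2 defines the test, Section 3 gives its null distribution, and Section 4 concerns its power. Section 5 contains concluding remarks. The proofs are in Appendices A–E.

## 2 Models and the test statistic

### 2.1 Models

A DPP with kernel $C$ has product densities $\det[C](x_1,\dots,x_k)$, where $[C](x_1,\dots,x_k)$ is the matrix with entries $C(x_i,x_j)$. We consider $C(x,y)=\rho R(x-y)$ on $\mathbb R^2$, where $\rho$ is the intensity and $R$ is one of the following correlation functions (LMR, Section 3.3).

| Model | $R(x)$ | $q=\rho\int R$ |
|---|---|---|
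| Gaussian | $\exp(-\Vert x/\alpha\Vert^2)$ | $\pi\rho\alpha^2$ |
| Cauchy | $(1+\Vert x/\alpha\Vert^2)^{-1-\nu}$ | $\pi\rho\alpha^2/\nu$ |
| Whittle–Matérn | $2^{1-\nu}\Vert x/\alpha\Vert^\nu K_\nu(\Vert x/\alpha\Vert)/\Gamma(\nu)$ | $4\pi\rho\alpha^2\nu$ |

Here $\alpha>0$, $\nu>0$, and $K_\nu$ is the modified Bessel function of the second kind. In each case $0\le R\le1$. The DPP exists if and only if $q\le1$, and we then call $(\rho,R)$ *admissible*. We write $R(r)$ for the value of $R$ at distance $r$.

### 2.2 The statistic

We observe a point pattern $X$ with $N$ points in the square $S=[0,\sqrt n]^2$. Let $Q_\rho$ be the law of the Poisson process on $S$ with intensity $\rho$, and put $Q=Q_1$. The models are closed under dilations, so there is no loss in taking $Q$ as the true law under the null hypothesis.

View $C$ as an operator on $L^2(S)$. For admissible parameters its eigenvalues are less than one, and we put $\tilde C=C(I-C)^{-1}$. By LMR, Section 2.5, the density of the DPP with respect to $Q_\rho$ is
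$$
L(\rho,R)=e^{\rho n}\det(I-C)\,\rho^{-N}\det[\tilde C](X). \tag{2.1}
$$
Following LMR, we estimate the intensity by $\hat\rho=N/n$. The likelihood ratio statistic for a given model is
$$
\Lambda_n=\sup\{L(\hat\rho,R):\ R\text{ belongs to the model and }(\hat\rho,R)\text{ is admissible}\},
$$
with $\Lambda_n=1$ if $N=0$. By a maximum likelihood estimate we mean any parameter value at which $L(\hat\rho,R)\ge(1-1/n)\Lambda_n$.

## 3 The null distribution

### 3.1 The Gaussian and Cauchy models

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit rate Poisson process on $(0,\infty)$, and put $r_k=(2\Gamma_k/\pi)^{1/2}$. The following theorem is proved in Appendix C.

**Theorem 3.1.** *Consider the Gaussian model, the Cauchy model, or the Whittle–Matérn model restricted to $\nu\ge\nu_0>0$. Under $Q$, as $n\to\infty$, $\Lambda_n$ converges in distribution to*
$$
\Lambda_\infty=\sup_R\ \exp\Big(\frac12\int_{\mathbb R^2}R^2\Big)\prod_{k\ge1}\{1-R(r_k)^2\}, \tag{3.1}
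$$
*where the supremum is over all correlation functions of the model. Almost surely, $1<\Lambda_\infty<\infty$.*

For the Gaussian model this becomes
$$
\Lambda_\infty=\sup_{t>0}\ e^t\prod_{k\ge1}(1-e^{-\Gamma_k/t}).
$$
The $r_k$ are the limits of the smallest interpoint distances multiplied by $\sqrt n$, so the statistic is governed by the closest pairs of points. The law of $2\log\Lambda_\infty$ has no atom at zero, unlike the usual limit for a parameter on the boundary (Chernoff, 1954).

### 3.2 The Whittle–Matérn model

Our main result is proved in Appendix E. Here $\zeta$ is Riemann's zeta function.

**Theorem 3.2.** *For the full Whittle–Matérn model and every $y>0$,*
$$
\lim_{n\to\infty}Q(\Lambda_n\le y\log n)=e^{-c_*/y},\qquad c_*=\frac1{3\pi}\sqrt{\frac{2}{7\zeta(3)}}=0.0517\ldots \tag{3.2}
$$
*Moreover, any maximum likelihood estimate satisfies*
$$
\Big(\frac{\log\hat\nu}{\log n},\frac{\log\hat\alpha}{\log n}\Big)\longrightarrow\Big(-U,\ 2U-\frac12\Big)
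$$
*in distribution, where $U$ is uniform on $[0,1/3]$.*

Equivalently, $\log\Lambda_n-\log\log n-\log c_*$ has a standard Gumbel limit. In particular, a test with a fixed critical value rejects a true Poisson hypothesis with probability tending to one.

**Remark 3.3.** The difference between the models has a simple source. A Gaussian or Cauchy DPP approaches the Poisson process only when its range shrinks. A Whittle–Matérn DPP can approach it at any fixed range, because $R(x)\sim2\nu K_0(\|x\|/\alpha)$ as $\nu\to0$. Put
$$
\sigma^2=\frac n2\int\{2\nu K_0(\|x\|/\alpha)\}^4\,dx=14\pi\zeta(3)\,n\alpha^2\nu^4, \tag{3.3}
$$
where we used $\int_0^\infty rK_0(r)^4dr=7\zeta(3)/8$ (Bailey et al., 2008). We shall show that $\log L$ is close to $\sigma Z(\log\alpha)-\sigma^2/2$ for a stationary Gaussian process $Z$.

For $\sigma$ of order one, $\nu$ is small when $\alpha\gg n^{-1/2}$, while $q\le1$ forces $\alpha=O(n^{1/6})$. Hence $Z$ is maximized over an interval of length about $\frac23\log n$. In this way the existence condition for the DPP enters the constant $c_*$.

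## 4 Power against nearly Poisson alternatives

The test that rejects when $\Lambda_n>y\log n$ has asymptotic level $1-e^{-c_*/y}$. The next theorem shows that the loss caused by its growing critical value is unavoidable.

Fix $b>0$ and $-\frac12<\tau_1<\tau_2<\frac16$. Let $\mathcal A_n$ be the set of Whittle–Matérn DPPs with $\rho=1$, $n^{\tau_1}\le\alpha\le n^{\tau_2}$, and $\sigma^2=b\log\log n$ in (3.3). These are admissible for large $n$.

**Theorem 4.1.**

*(a) If $b>2$, then for every $y>0$ the power of the test $\Lambda_n>y\log n$ tends to one, uniformly on $\mathcal A_n$.*

*(b) If $b<2$, then for every sequence of tests, the smallest power on $\mathcal A_n$ is at most the rejection probability under $Q$ plus $o(1)$.*

The proof is in Appendix E. In terms of $q$, the detection boundary is $7\zeta(3)\,nq\nu^3=4\log\log n$. The cube of $\nu$ quantifies LMR's experience that small values of $\nu$ are hard to detect.

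## 5 Concluding remarks

Our results support LMR's decision to calibrate the test by simulation. For $n=244$ we have $c_*\log n\approx0.28$, so (3.2) should not be used to compute $p$-values at such sample sizes. If $\nu$ is bounded away from zero, asymptotic critical values can be obtained by simulating (3.1), which involves no determinants.

We have treated the exact likelihood. The truncated Fourier approximation used in LMR's computations is not covered, nor is their power exponential spectral model.

# Appendices

Throughout, $\mathrm E$ and $\mathrm E_\rho$ denote expectation under $Q$ and $Q_\rho$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^2)$, and $\|R\|_A=\|\hat R\|_1$ for the $L^1$-norm of the Fourier transform.

We fix $u>1$ and put $\Omega=\{|N-n|\le u\sqrt n\}$, so that $Q(\Omega)\ge1-u^{-2}$. In the proofs of the theorems we let $u\to\infty$ at the end. Positive constants $c,c',c_k$ may depend on $u$ and may change from line to line, and $n$ is assumed large. For complex $\rho$ with $|\rho-1|\le c/\sqrt n$, Taylor's formula gives
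$$
1/c'\le|\rho^Ne^{(1-\rho)n}|\le c'\quad\text{on }\Omega. \tag{$*$}
$$
For real $\rho$, the quantity in $(*)$ is $dQ_\rho/dQ$.

## A Second moments of the likelihood ratio

We first extend $L$ to complex parameters. Let $R$ be an even, continuous, complex function with $\|R\|_A<\infty$. Let $[R]^\circ(x_1,\dots,x_k)$ be the matrix with off-diagonal entries $R(x_i-x_j)$ and zero diagonal.

The number $R(x-y)$ is an inner product of two vectors of norm $\|R\|_A^{1/2}$, one depending on $x$ and one on $y$. By Gram's inequality, the principal minors of order $l$ of $(R(x_i-x_j))$ are bounded by $\|R\|_A^l$. Expanding in principal minors gives
$$
|\det(\lambda I+\rho[R]^\circ)|\le(|\lambda|+2|\rho|\,\|R\|_A)^k,\qquad\lambda,\rho\in\mathbb C. \tag{A.1}
$$
We may therefore define
$$
L(\rho,R)=e^{\rho n}\sum_{k\ge0}\frac{(-\rho)^k}{k!}\int_{S^k}\det\{I+[R]^\circ(X,y_1,\dots,y_k)\}\,dy. \tag{A.2}
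$$
For admissible parameters this is Fredholm's expansion of (2.1). Also $L(\rho,0)=1$. If $\rho$ and $R(x)$ depend holomorphically on parameters, with $\|R\|_A$ locally bounded, then $L$ is holomorphic in these parameters for every $X$.

We use the chaos expansion in the form given by Last and Penrose (2011). If $F\in L^2(Q)$, then
$$
F=\sum_{k\ge0}\frac{I_k(T_kF)}{k!},\qquad \mathrm E|F|^2=\sum_{k\ge0}\frac1{k!}\int_{S^k}|T_kF|^2 .
$$
Here $I_k$ is the multiple Wiener–Itô integral, and
$$
T_kF(x_1,\dots,x_k)=\sum_{A\subseteq\{1,\dots,k\}}(-1)^{k-|A|}\,\mathrm EF(X\cup\{x_i:i\in A\}).
$$

Put $\mathcal L=\rho^Ne^{(1-\rho)n}L$, which is in $L^2(Q)$ by (A.1). By (A.2) and the binomial theorem, $\mathrm E\mathcal L(X\cup\{x_1,\dots,x_k\})=\rho^k\det(I+[R]^\circ)$. Hence
$$
T_k\mathcal L=\det\{(\rho-1)I+\rho[R]^\circ\}. \tag{A.3}
$$

**Lemma A.1.** *We always have $\log\mathrm E|\mathcal L|^2\le n(|\rho-1|+2|\rho|\,\|R\|_A)^2$. If*
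$$
\kappa:=|\rho|^2\sup_{x\in S}\int_S|R(x-y)|^2dy\le\tfrac14,
$$
*then*
$$
\log\mathrm E|\mathcal L|^2\le(1+c\kappa)\big\{n|\rho-1|^2+\tfrac12n|\rho|^4\|R\|_4^4\big\}.
$$

*Proof.* The first bound follows from (A.1) and (A.3). For the second, put $H(x,y)=|\rho R(x-y)|^2$. Hadamard's inequality gives
$$
|T_k\mathcal L|^2\le\prod_{i=1}^k\Big\{|\rho-1|^2+\sum_{j\ne i}H(x_i,x_j)\Big\}.
$$
Expand the product as a sum over maps of $\{1,\dots,k\}$ into itself. The graph of such a map consists of cycles with rooted trees attached.

Integrating from the leaves inwards, each vertex outside the cycles contributes at most $\kappa$. A fixed point then contributes $n|\rho-1|^2$. The operator $H$ on $L^2(S)$ has norm at most $\kappa$, so a cycle of length $l\ge2$ contributes $\operatorname{tr}H^l\le\kappa^{l-2}n|\rho|^4\|R\|_4^4$. The exponential formula now gives
$$
\log\mathrm E|\mathcal L|^2\le Tn|\rho-1|^2+n|\rho|^4\|R\|_4^4\sum_{l\ge2}\frac{T^l\kappa^{l-2}}l,\qquad T=\sum_{j\ge1}\frac{j^{j-1}\kappa^{j-1}}{j!}.
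$$
Here $T$ is the smallest solution of $T=e^{\kappa T}$. Thus $T\le3/2$ and $T=1+O(\kappa)$, which proves the bound. ∎

For real $\rho$, let $I_2^\rho$ denote the double integral under $Q_\rho$. Explicitly,
$$
I_2^\rho(h;A)=\iint_{A^2}\mathbf 1_{x\ne y}\,h(x-y)\,\{X(dx)-\rho\,dx\}\{X(dy)-\rho\,dy\}.
$$
It has mean zero and variance $2\rho^2\iint_{A^2}h(x-y)^2$ under $Q_\rho$. The next lemma identifies $L$ by finding a variable that accounts for almost all of its second moment. This is the idea of small subgraph conditioning (Janson, 1995).

**Lemma A.2.** *Let $(\rho,R)$ be admissible, with $\rho\le2$ and $\mu=\rho\|R\|_2^2\le1/4$. Let $S_1,\dots,S_B\subset S$ be disjoint translates of a square. Suppose that $R(x-y)\le\delta\le1/(4B^2)$ whenever $x$ and $y$ lie in different squares. Put*
$$
J_i=-\tfrac12I_2^\rho(R^2;S_i),\quad M=\prod_{i=1}^B(1+J_i),\quad v=\tfrac12\rho^2n\|R\|_4^4,\quad v'=B\,\mathrm E_\rho J_1^2.
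$$
*Then*
$$
\mathrm E_\rho(L-M)^2\le e^{(1+c\mu)v}-(1+v'/B)^B+16B^2\delta(1+n\mu)^B.
$$

*Proof.* Apply (A.3) and Lemma A.1 after dilating to unit intensity. This shows that $L$ has chaos kernels $\det[R]^\circ$ under $Q_\rho$, and that $\mathrm E_\rho L^2\le e^{(1+c\mu)v}$. By independence, $\mathrm E_\rho M^2=(1+v'/B)^B$.

A product of $J_i$ over distinct squares is a multiple integral. Therefore
$$
\mathrm E_\rho LM=\sum_{A\subseteq\{1,\dots,B\}}\int\det[R]^\circ\big((x_i,y_i)_{i\in A}\big)\prod_{i\in A}\big\{-\tfrac12\rho^2R(x_i-y_i)^2\,dx_i\,dy_i\big\},
$$
where $x_i,y_i$ range over $S_i$. If we delete the matrix entries that join different squares, the right side becomes $\mathrm E_\rho M^2$.

The remaining matrix has norm at most one, and the deleted part has norm at most $2B\delta$. So each determinant changes by at most $(1+2B\delta)^{2B}-1\le8B^2\delta$. Consequently $|\mathrm E_\rho LM-\mathrm E_\rho M^2|\le8B^2\delta(1+n\mu)^B$, and the lemma follows. ∎

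## B Uniform bounds on the likelihood ratio

### B.1 Cells

We cover the admissible parameters with $|\rho-1|\le u/\sqrt n$ by *cells*, each parametrized by $z\in[0,1]^3$. Put $\rho=1+u(2z_1-1)/\sqrt n$ and $p=2^{-i-z_2}$, where $i\ge0$ is an integer. The table lists the cells, with $j$ an integer. It also assigns to each cell a squared range $s$ and an amplitude $\varepsilon$.

| Cell | Parameters | $s$ | $\varepsilon$ |
|---|---|---|---|
| Whittle–Matérn, $j<0$ | $q=p,\ \nu=2^{j+z_3}$ | $2^{-i-j}$ | $2^j$ |
| Cauchy, $\nu\le1$ | $\pi\rho\alpha^2=p,\ \nu=p+(1-p)z_3$ | $2^{-i}$ | $1$ |
| Whittle–Matérn or Cauchy, $j\ge0$ | $q=p,\ \nu=2^{j+z_3}$ | $2^{-i}$ | $1$ |
| Gaussian | $q=p$ | $2^{-i}$ | $1$ |

In all cases $s\varepsilon\le1$. The *strength* of a cell is $\Delta=ns\varepsilon^4$. For $j\ge0$, let $R^G$ be the Gaussian correlation function with the same $\rho$ and $q$, and put $L^G=L(\rho,R^G)$.

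**Lemma B.1.** *There is a complex neighbourhood $\mathcal U$ of $[0,1]^3$, common to all cells, on which $R$ is holomorphic in $z$ and*
$$
\|R\|_2^2\le cs\varepsilon^2,\qquad\|R\|_4^4\le cs\varepsilon^4,\qquad\|R\|_A\le c. \tag{B.1}
$$
*For $j\ge0$, the function $2^{j/30}(R-R^G)$ also satisfies (B.1). For $z\in[0,1]^3$, we have $R(x)\ge\varepsilon/c$ when $\|x\|^2\le s$.*

*Proof.* Take $\mathcal U$ so thin that $\alpha^2$, $p/\rho$ and $2^{z_3}$ stay in a narrow sector around the positive axis. For $\lambda$ in such a sector, $\|e^{-\lambda\|\cdot\|^2}\|_A=|\lambda|/\operatorname{Re}\lambda\le2$. Since $\|R\|_\infty\le\|R\|_A$, the middle bound in (B.1) follows from the other two when $\varepsilon=1$. This settles the Gaussian cells.

The Whittle–Matérn and Cauchy correlation functions are, respectively,
$$
\frac1{\Gamma(\nu)}\int_0^\infty w^{\nu-1}e^{-w-\|x\|^2/(4\alpha^2w)}dw,\qquad\frac1{\Gamma(\nu+1)}\int_0^\infty w^\nu e^{-w-w\|x\|^2/\alpha^2}dw. \tag{B.2}
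$$
For Cauchy cells with $\nu\le1$ we may assume $\operatorname{Re}\nu>-1/4$ on $\mathcal U$, and (B.1) follows from Minkowski's inequality. For Whittle–Matérn cells with $j<0$, (B.2) gives $\|R\|_A\le2\Gamma(\operatorname{Re}\nu)/|\Gamma(\nu)|\le c$. Since $|w^\nu|e^{-w}\le ce^{-w/2}$, it also gives
$$
|R(x)|\le c|\nu|\,K_0\big(\|x\|/(2|\alpha|)\big). \tag{B.3}
$$
This proves (B.1) for these cells.

For $j\ge0$, put $F_\nu(w)=(1+w/\nu)^{-1-\nu}$, $F_\infty(w)=e^{-w}$ and $\beta=q/\rho$. The Cauchy model has $R(x)=F_\nu(\pi\|x\|^2/\beta)$, and the Whittle–Matérn model has $\hat R(\xi)=\beta F_\nu(\pi\beta\|\xi\|^2)$. In both cases $\nu=\infty$ gives $R^G$. We have
$$
-\log F_\nu(w)=\int_0^1\frac{(1+\nu)w}{\nu+tw}\,dt .
$$
In a sufficiently narrow sector, the real part of this integral is at least $\frac74\log(1+|w|)-c$. The integral also differs from $w$ by at most $c(1+|w|)^2/|\nu|$. Using
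$$
F_\nu'=-\frac{1+\nu}{\nu+w}F_\nu,\qquad F_\nu''=\frac{(1+\nu)(2+\nu)}{(\nu+w)^2}F_\nu,
$$
we obtain, for $l=0,1,2$,
$$
|F_\nu^{(l)}-F_\infty^{(l)}|\le c\min\{(1+|w|)^{-7/4},\ (1+|w|)^2/|\nu|\}\le c|\nu|^{-1/30}(1+|w|)^{-13/8}.
$$
For the Whittle–Matérn model, the claim about $R-R^G$ follows by integration. For the Cauchy model, dilate to $|\beta|=1$ and use $\|h\|_A\le c(\|h\|_2+\|\nabla^2h\|_2)$, where $\nabla^2$ is the Laplacian. The triangle inequality then gives (B.1) for $R$.

Finally, the lower bound is immediate for the Gaussian and Cauchy models. For the Whittle–Matérn model, restrict (B.2) to $w\ge\max(1,\nu)/2$. ∎

**Lemma B.2.** *Put $\psi(\Delta)=e^{c(1+\Delta)}\min(1,\Delta^{1/2})$. After shrinking $\mathcal U$, every cell satisfies*
$$
\mathrm E\big[\mathbf 1_\Omega\sup_{\mathcal U}|L-1|^2\big]\le\psi(\Delta), \tag{B.4}
$$
*and every cell with $j\ge0$ satisfies*
$$
\mathrm E\big[\mathbf 1_\Omega\sup_{\mathcal U}|L-L^G|^2\big]\le2^{-j/15}\psi(\Delta). \tag{B.5}
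$$

*Proof.* Let $R$ be any even function satisfying (B.1). If $\kappa\le1/4$, the second bound of Lemma A.1 and $(*)$ give $\mathrm E[\mathbf 1_\Omega|L|^2]\le e^{c(1+\Delta)}$. If $\kappa>1/4$, then $s\varepsilon^2\ge1/c$. Since $s\varepsilon\le1$, this implies $\varepsilon\ge1/c$ and $\Delta\ge n/c$. The first bound of Lemma A.1 then gives the same estimate.

Suppose that $\Delta$ is small, and consider $\lambda R$ with $|\lambda|\le c'\Delta^{-1/4}$. By Cauchy–Schwarz, its value of $\kappa$ is at most $|\rho|^2(n\|\lambda R\|_4^4)^{1/2}$, which is at most $1/4$ if $c'$ is small. So $\lambda\mapsto\mathbf 1_\Omega\{L(\rho,\lambda R)-1\}$ is bounded in $L^2(Q)$ on this disc, and it vanishes at zero. Schwarz's lemma gives $\mathrm E[\mathbf 1_\Omega|L-1|^2]\le c\Delta^{1/2}$.

Thus $\mathrm E[\mathbf 1_\Omega|L-1|^2]\le\psi(\Delta)$ for all $\Delta$. Apply this to $R^G+\lambda(R-R^G)$ with $|\lambda|\le2^{j/30}$. Schwarz's lemma then gives (B.5) without the supremum. The suprema over a smaller neighbourhood follow from the mean value inequality for holomorphic functions. ∎

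### B.2 Cells of large strength

**Lemma B.3.** *For every $k$, we have $\mathrm E[\mathbf 1_\Omega L^{9/10}]\le c_k\Delta^{-k}$ at every $z\in[0,1]^3$ of a cell with $\Delta\ge1$.*

*Proof.* Let $P$ be the law of the DPP, and put $J=-\frac12I_2^\rho(R^2;S)$. Its mean is zero under $Q_\rho$, and under $P$ it is
$$
m=\tfrac12\rho^2\iint_{S^2}R(x-y)^4\,dx\,dy.
$$
Since $\Delta\ge1$ and $s\varepsilon\le1$, we have $s^3\le n$. So $m\ge\Delta/c$ by Lemma B.1.

We next bound the cumulants of $J$. The first cumulant measure of $X(dx)-\rho\,dx$ vanishes. The higher ones are sums of factorial cumulant measures placed on diagonals. Under $P$, the factorial cumulant density of order $l$ is $(-1)^{l-1}\rho^l$ times a sum of products of $R$ around $l$-cycles. Under $Q_\rho$, only $l=1$ occurs.

By the formula for cumulants of products (Leonov and Shiryaev, 1959), under either law the $k$th cumulant of $J$ is therefore a finite combination, with coefficients bounded by $c_k$, of integrals
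$$
\int_{S^v}\prod_{\{l,l'\}\in\mathcal G}R(x_l-x_{l'})\,dx. \tag{B.6}
$$
Here $\mathcal G$ is a connected loopless multigraph on $v\ge2$ vertices, in which each of the $k$ factors $R^2$ is a double edge. Every vertex meets one of these double edges. Since first cumulants vanish, it also meets a second one or lies on one of the cycles. Thus all degrees are at least four, and $\mathcal G$ has at least $2v$ edges.

If $\varepsilon=1$, keep one double edge, extend it to a spanning tree, and bound the other factors by one. Since $\int R\le1/\rho$, (B.6) is at most $c_kn\|R\|_2^2\le c_k\Delta$.

If $\varepsilon<1$, use (B.3) and rescale. This bounds (B.6) by
$$
c_k\,ns^{v-1}\varepsilon^{2v}=c_k\Delta(s\varepsilon^2)^{v-2}\le c_k\Delta .
$$
The rescaled integral is finite because $\mathcal G$ is connected, and $K_0$ decays exponentially and has only a logarithmic singularity.

It follows that the $2k$th central moment of $J$ is at most $c_k\Delta^k$ under both laws. For $A=\{J\le m/2\}$, both $P(A)$ and $Q_\rho(A^c)$ are then at most $c_k\Delta^{-k}$. Hölder's inequality gives
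$$
\mathrm E_\rho L^{9/10}\le P(A)^{9/10}+Q_\rho(A^c)^{1/10}.
$$
Since $k$ is arbitrary, $(*)$ completes the proof. ∎

For each $i$, merge the Gaussian cell and all cells with $j\ge0$ into one *tile*. These cells have the same strength. Every other cell is a tile by itself.

**Proposition B.4.** *For every tile,*
$$
\mathrm E\big[\mathbf 1_\Omega\sup|L-1|^{9/10}\big]\le c\Delta^{1/5}\quad\text{if }\Delta\le1,\qquad
\mathrm E\big[\mathbf 1_\Omega\sup L^{9/10}\big]\le c\Delta^{-1}\quad\text{if }\Delta\ge1,
$$
*where the suprema are over the admissible parameters in the tile.*

*Proof.* The first bound follows from (B.4), (B.5) and Jensen's inequality.

For the second, consider first a single cell. Truncate the Chebyshev series of $L$ on $[0,1]^3$ at degree $m$ in each variable. By Bernstein's estimate, the resulting polynomial $\Pi$ satisfies
$$
\sup|L-\Pi|\le ce^{-m/c}\sup_{\mathcal U}|L|.
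$$
Markov's inequality for polynomials bounds each partial derivative of $\Pi$ by $2m^2\sup|\Pi|$. Hence $|\Pi|\ge\frac12\sup|\Pi|$ on a cube of side $1/(12m^2)$, and so $\sup|\Pi|^{9/10}\le cm^6\int|\Pi|^{9/10}dz$.

Take $m$ to be a large constant multiple of $\Delta$. Then (B.4) and Lemma B.3 give
$$
\mathrm E\big[\mathbf 1_\Omega\sup L^{9/10}\big]\le c\Delta^6(c_8\Delta^{-8}+e^{-\Delta})\le c\Delta^{-2}.
$$
For a merged tile, sum this bound over the Gaussian cell and the cells with $j\le c'\Delta$. On the remaining cells use $L\le L^G+|L-L^G|$ and (B.5). If $c'$ is large, the differences contribute at most $ce^{-\Delta}$ in total. ∎

## C Proof of Theorem 3.1

*Step 1: fixed local parameters.* Fix a correlation function $R$ of the model and a real number $w$. Put $\rho=1+w/\sqrt n$, $R_n(x)=R(\sqrt n\,x)$ and $\tau=\int R^2$. The operator $C$ with kernel $\rho R_n(x-y)$ has norm at most $q=O(1/n)$, and $\operatorname{tr}C^2\to\tau$. Hence $e^{\rho n}\det(I-C)\to e^{-\tau/2}$.

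Write
$$
\rho^{-1}[\tilde C](X)=I+[R_n]^\circ(X)+D,\qquad D=\rho^{-1}[C^2+C^3+\cdots](X).
$$
The entries of $D$ lie in $[0,c/n]$, and their sum has bounded mean. So the Hilbert–Schmidt norm of $D$ tends to zero in probability. Also $\operatorname{tr}D$ has mean $\tau+o(1)$ and variance $O(1/n)$.

The squared Hilbert–Schmidt norm of $[R_n]^\circ(X)$ has mean at most $\tau$. Pairs at distance greater than $r/\sqrt n$ contribute at most $\int_{\|x\|>r}R^2$ to this mean. With probability tending to one, the remaining pairs are disjoint.

The function $A\mapsto e^{-\operatorname{tr}A}\det(I+A)$ is Lipschitz on Hilbert–Schmidt balls, uniformly in the dimension (Simon, 2005, Theorem 9.2). Therefore
$$
L(\rho,R_n)-e^{\tau/2}\prod_{\{x,y\}\subset X:\ \|x-y\|\le r/\sqrt n}\{1-R_n(x-y)^2\}\longrightarrow0
$$
in probability, as $n\to\infty$ and then $r\to\infty$. The interpoint distances multiplied by $\sqrt n$ converge to the point process $(r_k)$ (Silverman and Brown, 1978). So $L(\rho,R_n)$ converges to the expression under the supremum in (3.1). The convergence is joint for finitely many $(w,R)$, and the limit does not depend on $w$.

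*Step 2: compact sets.* Restrict $w$ to a compact interval, and restrict the parameters of $R$ to $1/V\le\alpha\le V$ and $\nu\le V$. For the Cauchy model, include $\nu=0$ by means of (A.2).

By (B.2), Lemma A.1 applies on a fixed complex neighbourhood of this set, with $\kappa=O(1/n)$ and $n\|R_n\|_4^4=O(1)$. Cauchy's estimates show that the gradient of $L$ is bounded in probability, uniformly on the set. Thus the convergence in Step 1 holds in the space of continuous functions. The limit is continuous because $R(r)^2\le cr^{-4}$ and $\sum r_k^{-4}<\infty$.

On this set, admissibility only removes Cauchy parameters with $\nu=O(1/n)$. Also $\sqrt n(\hat\rho-1)$ is tight. Hence the restricted statistic $\Lambda_{n,V}$ converges in distribution to the restricted supremum $\Lambda_{\infty,V}$. The latter increases to $\Lambda_\infty$ as $V\to\infty$.

*Step 3: the remaining parameters.* For the models of Theorem 3.1, each dyadic range of $\Delta$ contains a bounded number of tiles. So the bounds of Proposition B.4 are summable, and $\Lambda_n$ is tight.

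Given $\eta\in(0,1/2)$, Proposition B.4 and (B.5) provide constants $\Delta_-$, $\Delta_+$ and $\nu_1$ such that the following hold on $\Omega$, outside an event of probability $\eta$:

- $|L-1|\le\eta$ on all tiles with $\Delta\le\Delta_-$;
- $L\le\eta$ on all tiles with $\Delta\ge\Delta_+$;
- $|L-L^G|\le\eta$ for $\nu\ge\nu_1$ on all other tiles.

For large $V$, the set in Step 2 meets a tile of the first kind. It also contains the parts with $\nu\le\nu_1$ of all tiles of the third kind. Then $\Lambda_{n,V}\le\Lambda_n\le\Lambda_{n,V}+2\eta$. This proves the convergence, and tightness gives $\Lambda_\infty<\infty$.

Finally, fix $\nu$ and let $\alpha\to0$ in (3.1). The logarithm of the expression under the supremum is $c\alpha^2-O(\alpha^4\sum r_k^{-4})$, which is eventually positive. Hence $\Lambda_\infty>1$. ∎

## D Gaussian approximation for the Whittle–Matérn model

Let $f(x)$ be $K_0(\|x\|)^2$, normalized so that $\|f\|_2=1$, and put $f_t(x)=e^{-t}f(e^{-t}x)$. Let $W$ be white noise on $\mathbb R^2$, and define $Z(t)=\int f_t\,dW$. Dilations are unitary and $t\mapsto f_t$ is smooth in $L^2$. So $Z$ is a stationary Gaussian process with unit variance and smooth paths.

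**Lemma D.1.** *We have $0\le\operatorname{Cov}\{Z(0),Z(t)\}\le ce^{-|t|/2}$ and $\operatorname{Var}Z'(0)=2/(7\zeta(3))$.*

*Proof.* For $t\ge0$ the covariance is at most $\|f\|_{4/3}\|f_t\|_4=ce^{-t/2}$.

Put $g=K_0(r)$ and $h=rg'$. Then $h'=rg$ and $h(0+)=-1$, and
$$
\operatorname{Var}Z'(0)=\int_0^\infty r(g^2+2gh)^2dr\Big/\int_0^\infty rg^4\,dr .
$$
Direct differentiation shows that the first integrand is the derivative of
$$
\tfrac12r^2g^4+r^2g^3h+\tfrac12r^2g^2h^2-\tfrac14r^4g^4-\tfrac14h^4.
$$
So the numerator is $1/4$. The denominator is $7\zeta(3)/8$. ∎

Put $a=\exp\sqrt{\log n}$. We use the coordinates $\rho$, $t=\log\alpha$, and $\sigma$ from (3.3). The *core* is the set
$$
|\rho-1|\le u/\sqrt n,\qquad an^{-1/2}\le\alpha\le n^{1/6}/a,\qquad(\log n)^{-1}\le\sigma^2\le(\log n)^{1/3}.
$$
On the core, $\nu\le a^{-1/2+o(1)}$, $q\le a^{-3/2+o(1)}$ and $e^{c\sigma^2}=a^{o(1)}$. In particular, the core is admissible. Write
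$$
G=\exp\{\sigma Z(t)-\sigma^2/2\}.
$$

**Proposition D.2.** *There are $\gamma>0$ and couplings of $X\sim Q$ with $Z$ such that*
$$
\Pr\Big(\Omega\cap\Big\{\sup_{\rm core}|L-G|>a^{-\gamma}\Big\}\Big)\le a^{-\gamma}.
$$

*Proof.* Call a random variable $V$ indexed by the core *negligible* if there is $\gamma>0$ such that $\Pr(\Omega\cap\{|V|>a^{-\gamma}\})\le a^{-\gamma}$ at each point of the core. By $(*)$, this may be checked under $Q_\rho$. The sum of two negligible variables is negligible. So is the product of a negligible variable and a variable with second moment $a^{o(1)}$.

*Step 1: blocks.* Divide $S$ into $B=\lfloor\sqrt a\rfloor^2$ equal squares. Remove a margin of width $n^{1/4}$ from each to obtain $S_1,\dots,S_B$. The function $\chi(x)=B|S_1\cap(S_1+x)|/n$ satisfies
$$
0\le1-\chi(x)\le c\sqrt{B/n}\,(n^{1/4}+\|x\|),\qquad\text{so}\qquad\int f_t^2(1-\chi)\le n^{-1/5}. \tag{D.1}
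$$
For $\nu\le1$ we have $|w^\nu/\Gamma(\nu)-\nu|\le c\nu^2(1+|\log w|)e^{w/2}$. By (B.2) and Minkowski's inequality, $\|R-2\nu K_0(\|\cdot\|/\alpha)\|_4\le c\nu^2\alpha^{1/2}$. Consequently
$$
\big\|\sqrt{n/2}\,R^2-\sigma f_t\big\|_2\le c\nu\sigma. \tag{D.2}
$$

Now apply Lemma A.2. By (D.1) and (D.2), both $v$ and $v'$ equal $\sigma^2+O(a^{-1/3})$. Also $\mu\le q$, and by (B.3) we may take $\delta\le c\exp(-n^{1/12}/c)$. On the other hand, $(1+n\mu)^B=\exp(n^{o(1)})$. It follows that $L-M$ is negligible and that $\mathrm E_\rho M^2=a^{o(1)}$.

*Step 2: the logarithm of $M$.* Put
$$
\xi_i^\rho(t)=-I_2^\rho(f_t;S_i)/\sqrt{2n},\qquad Z_n(t)=\sum_{i=1}^B\xi_i^1(t).
$$
Under $Q_\rho$, both $\xi_i^\rho$ and $J_i/\sigma$ have variance at most $c/B$. Their fourth cumulants are sums of graph integrals as in Lemma B.3, with four double edges and two, three or four vertices. By (B.3) and rescaling, these cumulants are at most
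$$
\frac{c}{n^2\alpha^4}\cdot\frac nB\,(\alpha^2+\alpha^4+\alpha^6)\le\frac c{Ba^2}.
$$
Therefore
$$
\mathrm E_\rho(\xi_i^\rho)^4+\mathrm E_\rho(J_i/\sigma)^4\le c/B^2. \tag{D.3}
$$
The $J_i$ are independent, so $\sum J_i^2-\sigma^2$ and $\sum|J_i|^3$ are negligible. By (D.2), so is $\sum J_i-\sigma\sum\xi_i^\rho$.

To change the centring from $\rho$ to $1$, put $k(x)=\int_{S_i}f_t(x-y)dy$ for $x\in S_i$, and $k=0$ elsewhere. Then $0\le k\le c\alpha$, and
$$
\sum_i\xi_i^\rho-Z_n=\frac1{\sqrt{2n}}\Big[2(\rho-1)\int k\,\{X(dx)-\rho\,dx\}+(\rho-1)^2\int k\,dx\Big].
$$
This has norm $O(\alpha/\sqrt n)$ in $L^2(Q_\rho)$. Expanding $\log(1+J_i)$ on the event $\sum|J_i|^3\le1/8$, we conclude that $\log M-\sigma Z_n(t)+\sigma^2/2$ is negligible.

*Step 3: coupling.* We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Let $\xi_i$ be independent centred vectors in $\mathbb R^m$, let $\eta>0$, and put $\theta=m\eta^{-3}\sum\mathrm E\|\xi_i\|^3$. Then there is a centred Gaussian vector $Y$ with the covariance of $\sum\xi_i$ such that
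$$
\Pr\Big(\Big\|\sum\xi_i-Y\Big\|>3\eta\Big)\le c\theta(1+|\log\theta|/m).
$$
Apply this to the $\xi_i^1(t)$ at any $m\le a^{1/20}$ values of $t$, with $\eta=a^{-1/20}$. By (D.3), $\theta\le cm^{5/2}\eta^{-3}B^{-1/2}\le ca^{-9/40}$.

The covariance of $Z_n$ is $\int f_tf_{t'}\chi$, so we may realize $Y$ as $\int f_t\sqrt\chi\,dW$. By (D.1), $Z_n(t)-Z(t)$ is then negligible at the chosen values of $t$. Hence so is $L-G=(L-M)+M(1-G/M)$. The exponent can be taken to be some $\gamma_0\le1/20$ that does not depend on the chosen values.

*Step 4: uniformity.* The core is a box in the coordinates $(\sqrt n(\rho-1),t,\log\sigma)$. Take a grid in it with mesh $a^{-\gamma_0/4}$. The grid has $a^{3\gamma_0/4+o(1)}$ points. So on $\Omega$ we have $|L-G|\le a^{-\gamma_0}$ on the whole grid, except with probability $a^{-\gamma_0/4+o(1)}$.

The core is covered by $O(\log^2n)$ cells with $\Delta\le c(\log n)^{1/3}$, and the changes of coordinates have bounded derivatives. By (B.4) and Cauchy's estimates,
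$$
\mathrm E\big[\mathbf 1_\Omega\sup_{\rm core}\|\nabla L\|^2\big]\le a^{o(1)}.
$$
The same bound holds for $G$, because the suprema of $|Z|$ and $|Z'|$ over a unit interval have Gaussian tails. The proposition follows with $\gamma=\gamma_0/10$. ∎

## E Proofs of Theorems 3.2 and 4.1

### E.1 Proof of Theorem 3.2

*Outside the core.* Index the Whittle–Matérn tiles by $i\ge0$ and $j\le0$, where $j=0$ stands for the merged tiles. Their strengths are $\Delta=n2^{3j-i}$. By Proposition B.4, for $Y\ge2$,
$$
Q\Big(\Omega\cap\Big\{\sup_{\rm tile}L>Y\Big\}\Big)\le cY^{-9/10}\min(\Delta^{1/5},\Delta^{-1}).
$$
For fixed $j$, the sum over $i$ of the minima is at most $c\min\{1,(n2^{3j})^{1/5}\}$. So the tiles with $2^j\ge1/a$ or $2^j\le an^{-1/3}$ contribute $O(\sqrt{\log n})$ to the sum of the minima.

There are $O(\log n)$ other values of $j$. For these, $\sigma^2$ is comparable to $\Delta$, and $\alpha=c\sigma n^{-1/2}\nu^{-2}$. Hence the core condition on $\sigma$ implies the core condition on $\alpha$. A tile of this kind that is not contained in the core therefore has $\Delta\le c/\log n$ or $\Delta\ge(\log n)^{1/3}/c$. Together these tiles contribute $O((\log n)^{4/5})$.

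Taking $Y=y\log n$, we obtain for every $y>0$
$$
Q\Big(\Omega\cap\Big\{\sup_{\text{outside the core}}L(\hat\rho,R)>y\log n\Big\}\Big)=O\big((\log n)^{-1/10}\big). \tag{E.1}
$$

*On the core.* Here $t$ ranges over an interval of length $T\sim\frac23\log n$. Let $Z^*$ be the maximum of $Z$ on this interval.

We use the following classical result (Leadbetter et al., 1983, Chapters 8–9). Consider a stationary Gaussian process with mean zero, unit variance, derivative of variance $\lambda_2$, and covariance $o(1/\log t)$ at infinity. If
$$
T\,\frac{\sqrt{\lambda_2}}{2\pi}\,e^{-x^2/2}\to\tau\qquad\text{as }T,x\to\infty,
$$
then its maximum over $[0,T]$ is at most $x$ with probability tending to $e^{-\tau}$. Moreover, the maxima over disjoint intervals of lengths proportional to $T$ are asymptotically independent.

By Lemma D.1 this applies to $Z$. With $x^2/2=\log(y\log n)$ we get $\tau=c_*/y$. In particular $Z^*\sim\sqrt{2\log\log n}$ in probability, so $\sigma=Z^*$ lies in the core range with probability tending to one. In that case
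$$
\sup_{\rm core}G=\exp\{(Z^*)^2/2\}.
$$
Since $G$ does not depend on $\rho$, Proposition D.2 and (E.1) give (3.2) after letting $u\to\infty$.

*The estimate.* By (3.2) and (E.1), a maximum likelihood estimate has $(\alpha,\sigma)$ in the core ranges with probability tending to one. Split the interval of $t$ in proportions $\theta$ and $1-\theta$. The suprema of $L/\log n$ over the two parts converge to independent Fréchet variables with scales $\theta c_*$ and $(1-\theta)c_*$. The first is the larger with probability $\theta$.

Hence $\log\hat\alpha/\log n$ is asymptotically uniform on $[-\frac12,\frac16]$. On the core, $\nu=(n\alpha^2)^{-1/4}n^{o(1)}$, which gives the joint limit. ∎

### E.2 Proof of Theorem 4.1

For large $n$, the set $\mathcal A_n$ lies in the core.

(a) Let $P_n\in\mathcal A_n$ have density $L_n=L(1,R_n)$. The variance of $N$ under $P_n$ is at most $n$, so $P_n(\Omega)\ge1-u^{-2}$.

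By Proposition D.2, the event $\Omega\cap\{|L(\hat\rho,R_n)-L_n|>1\}$ has $Q$-probability at most $a^{-\gamma}$. Lemma A.1 gives $\mathrm EL_n^2=a^{o(1)}$, so by Cauchy–Schwarz its $P_n$-probability tends to zero.

Put $Y=y\log n$, and let $\Phi$ be the standard normal distribution function. A second use of Proposition D.2 gives
$$
\begin{aligned}
P_n(\Omega\cap\{\Lambda_n\le Y\})&\le\mathrm E\big[\mathbf 1_\Omega L_n\mathbf 1\{L_n\le Y+1\}\big]+o(1)\\
&\le\mathrm E\big[G\,\mathbf 1\{G\le Y+2\}\big]+o(1)\\
&=\Phi\Big(\frac{\log(Y+2)}\sigma-\frac\sigma2\Big)+o(1).
\end{aligned}
$$
If $b>2$, this tends to zero uniformly on $\mathcal A_n$. Now let $u\to\infty$.

(b) Choose $t_1,\dots,t_m\in[\tau_1\log n,\tau_2\log n]$ with spacing $(\log\log n)^2$ and $m=(\log n)^{1-o(1)}$. By Lemma D.1, the Hilbert–Schmidt distance from the covariance matrix of $(Z(t_l))$ to the identity tends to zero. Hence so does the total variation distance from this vector to a vector of independent standard normal variables $Z_l$.

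Take $1<p<\min(2,2/b)$. For independent centred variables $V_l$, the inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum V_l|^p\le2\sum\mathrm E|V_l|^p$. It gives
$$
\mathrm E\Big|\frac1m\sum_{l=1}^m\big(e^{\sigma Z_l-\sigma^2/2}-1\big)\Big|^p\le c\,m^{1-p}e^{p(p-1)\sigma^2/2}\longrightarrow0.
$$
Consider the uniform mixture of the $m$ corresponding alternatives in $\mathcal A_n$. By Proposition D.2, its density tends to one in $Q$-probability. By Scheffé's lemma, its total variation distance from $Q$ tends to zero. So the average power of any test over these alternatives equals its rejection probability under $Q$ plus $o(1)$. ∎
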